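# THE $\mathcal H^2$ NORM IS AS HARD AS THE GRAMIAN: PRECONDITIONED MODEL REDUCTION OF SYMMETRIC SYSTEMS AT HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaimoukha and Kasenally approached model reduction through Krylov solvers for $AP+PA'+BB'=0$ and asked whether preconditioning is possible. This paper answers the question, in the worst case and at high accuracy, for symmetric negative definite $A$ with $p$ inputs and output matrix $B'$. It also shows that the Lyapunov equation cannot be bypassed: any matrix–vector algorithm for a sufficiently accurate $\mathcal H^2$ norm yields a subspace on which Galerkin projection recovers $P$. A companion result for nonsymmetric dissipative $A$ recovers a reduced model.

Let $\kappa$ and $\chi\in[3,\kappa]$ bound the condition numbers before and after preconditioning. Let the tolerance be $\epsilon=e^{-L}\le(p\kappa)^{-c_*}$, where $c_*$ is an absolute constant. If all work with the preconditioner is free, the optimal number of products with $A$, over all randomised algorithms in exact arithmetic, is of order
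$$p\sqrt\chi\,L^2\log\bigl(1+L^{-1}\sqrt{\kappa/\chi}\,\bigr).$$
If the preconditioner is a black box whose calls are counted, the term $p(\kappa\chi)^{1/4}L$ must be added. The same orders hold for the Gramian, a reduced model, the $\mathcal H^2$ norm alone, the matrix $(-A)^{-1/2}B$ and, when $p=1$, the largest Hankel singular value.

**Key words.** Lyapunov matrix equation, model reduction, preconditioning, Krylov subspace methods, GMRES, matrix–vector complexity

**AMS subject classifications.** 65F45, 65F08, 65F10, 68Q17, 93B11

## 1. Introduction.

This paper concerns the cost of extracting information from a large Lyapunov equation
$$AP+PA'+BB'=0,\qquad A\in\mathcal R^{N\times N},\quad B\in\mathcal R^{N\times p},\tag{1}$$
when $A$ is accessed through matrix–vector products and a preconditioner is available. A prime denotes transposition.

The motivation comes from the stable model $\dot x=Ax+Bu$, $y=Cx$, with transfer function $G(z)=C(zI-A)^{-1}B$. Its squared $\mathcal H^2$ norm is
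$$\|G\|_{\mathcal H^2}^2=\frac1{2\pi}\int_{-\infty}^{\infty}\|G(\mathrm i\omega)\|_F^2\,d\omega=\operatorname{tr}(CPC').$$
The Gramian $P$ and its dual determine the Hankel singular values and the balanced reduced models. We call the system *symmetric* if $A=A'$ and $C=B'$. The Hankel singular values are then the eigenvalues of $P$.

Building on Saad [19], Jaimoukha and Kasenally [10] developed block Arnoldi and GMRES methods for (1) as a route to model reduction. The last of their open questions asks whether preconditioning is possible. For a positive definite linear system, a preconditioner that lowers the condition number from $\kappa$ to $\chi$ lowers the cost from $O(\sqrt\kappa L)$ to $O(\sqrt\chi L)$, where $L=\log(1/\epsilon)$. One might hope for the same gain in (1). Failing that, one might hope for it in model reduction, whose output is much smaller than a factor of $P$. Indeed, for a symmetric system the sum of the Hankel singular values is $-\frac12\operatorname{tr}(B'A^{-1}B)$, which needs only $p$ preconditioned solves.

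For symmetric $A$, several upper bounds are known.

- Polynomial Krylov projection needs about $\sqrt\kappa L$ block steps [23].
- The extended Krylov method [22], which uses exact solves with $A$, needs about $\kappa^{1/4}L$ block steps [12].
- Low-rank ADI [14], [18] needs $O(L\log\kappa)$ shifted block solves. These may be carried out by preconditioned inner iterations; Kürschner and Freitag [13] analyse such schemes.

Preconditioners for the Kronecker form of (1) were studied in [9]. These results concern particular methods and leave open what other methods could achieve.

Lower bounds for one linear system go back to Nemirovsky and Yudin [15]. Randomised algorithms are treated in [3], [5], and the sharp order $\sqrt\kappa L$ is proved by Dereziński, Epperly and Meyer [8]; see also [20]. For an algorithm that knows the preconditioner, these bounds give only $\sqrt\chi L$.

Our first contribution is a reduction that holds for each individual system. Run any algorithm for the $\mathcal H^2$ norm of symmetric systems on a small random perturbation of $A$. With probability at least $3/5$, the vectors that it multiplies span a subspace on which the Galerkin solution of (1) has error $O(\sqrt\kappa N\epsilon^{1/4})$, for normalised data. For nonsymmetric dissipative systems, a similar procedure yields a reduced model.

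Our second contribution is the exact order of the cost of these tasks for symmetric systems at high accuracy, uniformly in $p,\kappa,\chi$ and $\epsilon$. It shows that both hopes above fail. In particular, when $\kappa\le\chi L^2$, the unpreconditioned GMRES method of [10] is optimal in the worst case up to a constant factor. This remains true against algorithms that know the preconditioner completely and return only the $\mathcal H^2$ norm.

Section 2 states the main theorem and collects preliminary results. Section 3 gives the reduction from one number to a subspace. Section 4 proves lower bounds for (1), and §5 gives solvers that attain them. Section 6 extends these bounds to the other tasks, and §7 concludes.

## 2. The problems and the main theorem.

In this section we fix the computational models and state the result. For symmetric systems we write $S=-A$ and $\mathcal L(X)=SX+XS$, so that (1) reads $\mathcal L(P)=BB'$. The letter $c$ denotes positive absolute constants that may change from line to line.

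DEFINITION 2.1. The data $(S,M,B)$, of any order $N$, are *admissible* for $(\kappa,\chi)$ if $S$ and $M$ are symmetric and
$$I\preceq S\preceq\kappa I,\qquad M\preceq S\preceq\chi M,\qquad \|B\|_F\le1.\tag{2}$$
An algorithm knows $B,\kappa,\chi,\epsilon$ and accesses $S$ through products $v\mapsto Sv$.

- In *Model I* it is given $M$ explicitly. Its cost is the number of products with $S$.
- In *Model II* it accesses $M$ through solves $v\mapsto M^{-1}v$. Its cost is the number of products and solves.

Algorithms may be adaptive and randomised. All other computation is exact and free. An algorithm must succeed with probability at least $2/3$ on every admissible input, and its cost is measured in the worst case.

PROBLEM 2.1. For admissible data and $G(z)=B'(zI+S)^{-1}B$, compute one of the following:

(a) a matrix $\hat P$ with $\|\hat P-P\|_F\le\epsilon$;

(b) a stable model $\hat G$, of any order, with $\|G-\hat G\|_\infty\le\epsilon$;

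(c) the number $\|G\|^2_{\mathcal H^2}$, to within $\epsilon$;

(d) for $p=1$, the largest Hankel singular value, to within $\epsilon$;

(e) the matrix $S^{-1/2}B$, to within $\epsilon$ in the Frobenius norm.

Put $L=\log(1/\epsilon)$, $\mu=\sqrt{\kappa/\chi}$, and
$$\mathcal N_{\rm I}=p\sqrt\chi\,L^2\log(1+\mu/L),\qquad \mathcal N_{\rm II}=\mathcal N_{\rm I}+p(\kappa\chi)^{1/4}L.\tag{3}$$

THEOREM 2.1. *There is an absolute constant $c_*$ with the following property. Suppose that $3\le\chi\le\kappa$ and $\epsilon\le(p\kappa)^{-c_*}$. Then each of the tasks* (a)–(e) *has optimal cost $\Theta(\mathcal N_{\rm I})$ in Model* I *and $\Theta(\mathcal N_{\rm II})$ in Model* II*, with absolute implied constants. The upper bounds are attained deterministically, and in* (b) *by a model of order $O(pL\log\kappa)$.*

*Remark* 2.1. If $\kappa\le\chi L^2$, both quantities in (3) are of order $p\sqrt\kappa L$. If instead $\chi$ is fixed and $\epsilon=(p\kappa)^{-c_*}$ with $p\le\kappa$, their orders are $p\log^3\kappa$ and $p\kappa^{1/4}\log\kappa$. In this second regime the sum of all the Hankel singular values costs only $O(p\log\kappa)$.

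We write $f\lesssim g$ for $f\le(p\kappa L)^cg$, where $c$ does not depend on the exponent in the assumption on $\epsilon$. For any fixed $a>0$, this implies $f\le\epsilon^{-a}g$ once that exponent is large enough.

The next three lemmas are standard in substance. The first is the skeleton approximation of $1/(x+y)$ [16], which is ADI written in partial fractions.

LEMMA 2.2. *Let $\ell,\nu\ge1$ be integers and $\sigma_j=\sigma_1e^{(j-1)/\ell}$ for $1\le j\le\nu$, with $\sigma_1\ge1$. Put $\Gamma=[1/(\sigma_i+\sigma_j)]$ and $\rho(x)=\prod_j(x-\sigma_j)/(x+\sigma_j)$.*

(a) *$\|\Gamma^{-1}\|_2\le2\nu\sigma_\nu e^{\pi^2\ell}$.*

(b) *With $X_j=(S+\sigma_jI)^{-1}B$, the matrices*
$$P_1=\sum_{i,j}(\Gamma^{-1})_{ij}X_iX_j',\qquad B_1=B-\sum_{i,j}(\Gamma^{-1})_{ij}X_i\tag{4}$$
*satisfy $B_1=\rho(S)B$ and $BB'-\mathcal L(P_1)=B_1B_1'$.*

(c) *For $s\ge1$, call the choice $\sigma_1=1$, $\nu=\ell(\lceil\log s\rceil+1)$ the grid for $[1,s]$. On this grid $\sigma_\nu<8s$, and $|\rho|\le2^{-\ell}$ on $[1,s]$. For $s=\kappa$, it follows that $\|P-P_1\|_F\le4^{-\ell}$.*

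*Proof.* Cauchy's determinant formula, applied to $\Gamma$ with one bordering row and column, gives
$$\frac1{x+y}-\sum_{i,j}\frac{(\Gamma^{-1})_{ij}}{(x+\sigma_i)(y+\sigma_j)}=\frac{\rho(x)\rho(y)}{x+y}.$$
Multiply by $x+y$. The resulting identity and its limit as $y\to\infty$ prove (b).

The same determinant formula gives
$$(\Gamma^{-1})_{jj}=2\sigma_j\prod_{i\ne j}\coth^2\frac{|i-j|}{2\ell}\le2\sigma_j\exp\Bigl(4\ell\int_0^\infty\log\coth\frac x2\,dx\Bigr)=2\sigma_je^{\pi^2\ell}.$$
Since $\Gamma$ is positive definite, summing over $j$ proves (a).

In (c), the interval $[x,ex)$ contains $\ell$ nodes whenever $x\in[1,s]$. Each contributes a factor of modulus less than $1/2$ to $\rho(x)$, and the other factors have modulus at most one. The last claim follows from (b), because the eigenvalues of the self-adjoint operator $\mathcal L$ lie in $[2,2\kappa]$. □

For $V$ with orthonormal columns, put $\Pi=I-VV'$ and
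$$x(z)=(zI-A)^{-1}B,\qquad x_V(z)=V(zI-V'AV)^{-1}V'B,\qquad G_V=Cx_V.$$
Let $P_V=VXV'$ be the Galerkin solution, in which $X$ solves (1) with the data $V'AV$ and $V'B$.

LEMMA 2.3. *Suppose that $A+A'\preceq-2I$ and $\|A\|_2\le\kappa$. Then*
$$\|x(z)-x_V(z)\|_2\le(1+\kappa)\|\Pi x(z)\|_2\qquad(\operatorname{Re}z\ge0).\tag{5}$$
*If $A$ is symmetric, then also*
$$\|P-P_V\|_F\le2\sqrt\kappa\,\|\Pi P\|_F.\tag{6}$$

*Proof.* Write $x-x_V=\Pi x+Vw$. The relation $V'(zI-A)(x-x_V)=0$ gives $(zI-V'AV)w=V'A\Pi x$. The inverse of $zI-V'AV$ has norm at most one, which proves (5).

For symmetric $A$, the Galerkin solution minimises the error in the energy norm of $\mathcal L$ among matrices $VXV'$ [17]. Comparison with $VV'PVV'$ proves (6). □

Let $\mathcal E$ be the space of all real $N\times N$ matrices, or of the symmetric ones, with the Frobenius inner product. By Gram–Schmidt, we may assume that an algorithm multiplies orthonormal vectors $v_1,v_2,\dots$. Put $\Pi_j=I-\sum_{i\le j}v_iv_i'$. The following conditioning argument is familiar from [3], [21].

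LEMMA 2.4. *Let $Z$ be standard Gaussian in $\mathcal E$. Suppose that an algorithm chooses each $v_j$ adaptively and receives $Zv_j$ and $Z'v_j$. Given its random seed and the first $j$ answers, $Z-\Pi_jZ\Pi_j$ is determined and $\Pi_jZ\Pi_j$ is standard Gaussian in $\Pi_j\mathcal E\Pi_j$. This also holds at the step where the algorithm stops.*

*Proof.* Use induction on $j$. Given the earlier history, $E\mapsto\Pi_jE\Pi_j$ is a fixed orthogonal projection in $\Pi_{j-1}\mathcal E\Pi_{j-1}$. The $j$th answer reveals exactly the complementary component, which is independent of the projected one. The decision to stop depends only on the history. □

## 3. From one number to a subspace.

We now show that an algorithm which evaluates a smooth function of a matrix must explore the directions to which the function is sensitive. The principle is reminiscent of the Baur–Strassen theorem for arithmetic circuits [2]. Here the algorithm is arbitrary and cannot be differentiated, so we perturb its input instead.

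We use the Carbery–Wright inequality [4]. If $f$ is a nonzero polynomial of degree at most two in a standard Gaussian vector, then
$$\Pr\bigl(|f|\le a(\mathbb Ef^2)^{1/2}\bigr)\le c\sqrt a\qquad(a>0).\tag{7}$$

LEMMA 3.1. *Let $\phi(E)=\sum_{k\ge0}\phi_k(E)$ for $E\in\mathcal E$ with $\|E\|_2\le1/4$, where $\phi_k$ is a homogeneous polynomial of degree $k$ and*
$$|\phi_k(E)|\le(k+1)\|E\|_2^k.\tag{8}$$
*Suppose that, for every such $E$, an algorithm using products with $E$ and $E'$ returns $\phi(E)$ to within $\epsilon\le1$ with probability at least $2/3$.*

*Fix $d\in\{1,2\}$. Run the algorithm on $tZ$, where $Z$ is standard Gaussian in $\mathcal E$ and $t=\epsilon^{1/(d+1)}/(24N)$. Let $\Pi$ project onto the orthogonal complement of the vectors it multiplies. Then, with probability at least $3/5$,*
$$|\phi_d(E)|\le cN^d\epsilon^{1/(d+1)}\|E\|_F^d\qquad\text{for all }E\in\Pi\mathcal E\Pi.\tag{9}$$

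*Proof.* Let $\hat\phi$ be the output and put $f=\sum_{k\le d}\phi_k(tZ)-\hat\phi$. By Markov's inequality, $\|Z\|_F\le6N$ with probability at least $35/36$. On that event $\|tZ\|_2\le\epsilon^{1/(d+1)}/4$, and (8) bounds the omitted terms of the series by $6\epsilon$. Hence
$$\Pr(|f|\le7\epsilon)\ge\tfrac23\cdot\tfrac{35}{36}>0.64.$$

Condition on the history. By Lemma 2.4, $f$ is a polynomial of degree at most $d$ in the standard Gaussian matrix $\Pi Z\Pi$. Its part of degree $d$ is $t^d\phi_d(\Pi Z\Pi)$. Let $\|f\|$ be its conditional root mean square.

Choose the absolute constant $a$ so that the right side of (7) is at most $0.04$. Then the event that $|f|\le7\epsilon$ and $\|f\|>7\epsilon/a$ has probability at most $0.04$. Thus $\|f\|\le7\epsilon/a$ with probability at least $3/5$.

For $d=1$, the coefficient vector of the linear part of $f$ has norm at most $\|f\|$. For $d=2$, let $H$ be the symmetric matrix of the quadratic part. Orthogonality of Hermite polynomials gives $2\|H\|_F^2\le\|f\|^2$. In both cases $t^d|\phi_d(E)|\le\|f\|\,\|E\|_F^d$ on $\Pi\mathcal E\Pi$, which proves (9). □

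Suppose that $A+A'\preceq-2I$ and $\|B\|_F,\|C\|_F\le1$. Then the squared $\mathcal H^2$ norm of the system $(A+E,B,C)$ satisfies (8). To see this, put $R=(\mathrm i\omega I-A)^{-1}$, so that $\|R\|_2\le1$ and $\|RB\|_{\mathcal H^2}^2=\operatorname{tr}P\le1/2$. The perturbed transfer function is $\sum_kC(RE)^kRB$, and its $k$th term has $\mathcal H^2$ norm at most $\|E\|_2^k$. Squaring the sum gives (8).

THEOREM 3.2. *Let $I\preceq S\preceq\kappa I$ and $\|B\|_F\le1$. Suppose that an algorithm uses at most $q$ products with the state matrix. Suppose also that, for every symmetric $E$ with $\|E\|_2\le1/4$, it returns the squared $\mathcal H^2$ norm of $(-S+E,B,B')$ to within $\epsilon\le1$ with probability at least $2/3$.*

*Run it on the random perturbation of Lemma* 3.1 *with $d=1$, and let $V$ be an orthonormal basis of the vectors it multiplies. With probability at least $3/5$,*
$$\|\Pi P\|_F\le cN\epsilon^{1/4},\qquad\|P-P_V\|_F\le c\sqrt\kappa\,N\epsilon^{1/4}.\tag{10}$$
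*The run and the formation of $P_V$ together need at most $q$ products with $S$.*

*Proof.* The derivative $\dot P$ of the Gramian in the direction $E$ solves $\mathcal L(\dot P)=EP+PE$. Since $\mathcal L$ is self-adjoint and $\mathcal L(P)=BB'$,
$$\phi_1(E)=\operatorname{tr}(BB'\dot P)=2\operatorname{tr}(EP^2).$$
Taking $E=\Pi$ in (9) gives $2\|\Pi P\|_F^2\le cN^{3/2}\epsilon^{1/2}$. Together with (6), this proves (10).

We generate the perturbation ourselves. Each product in the run therefore costs one product with $S$, and $SV$ is known when the run ends. □

For a nonsymmetric system the first derivative has no sign. We isolate a sum of squares in the second derivative by adjoining a copy of $A$ that is neither driven nor observed.

THEOREM 3.3. *Let $A+A'\preceq-2I$, $\|A\|_2\le\kappa$ and $\|B\|_F,\|C\|_F\le1$. Suppose that an algorithm uses at most $q$ products with the state matrix or its transpose. Suppose also that it returns the squared $\mathcal H^2$ norm to within $\epsilon\le1$, with probability at least $2/3$, for each system*
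$$\Bigl(\begin{bmatrix}A&0\\0&A\end{bmatrix}+E,\ \begin{bmatrix}B\\0\end{bmatrix},\ \begin{bmatrix}C&0\end{bmatrix}\Bigr),\qquad\|E\|_2\le1/4.$$
*Then $4q$ products with $A$ or $A'$ suffice to construct a stable model $G_V$ of order at most $2q$ such that, with probability at least $3/5$,*
$$\|G-G_V\|_\infty\le c\kappa^2N\epsilon^{1/18}.$$

*Proof.* Apply Lemma 3.1 with $d=2$. Let $V$ span the upper and lower halves of all the vectors multiplied. The run costs at most $2q$ products, and forming $V'AV$ costs at most $2q$ more. The matrix $V'AV$ is dissipative and hence stable.

Put $J=\left[\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right]$. If $\Delta=\Pi\Delta\Pi$, then $E=J\otimes\Delta$ and its transpose annihilate every vector multiplied, so (9) applies to $E$. Since $J^2=0$, the perturbed transfer function is exactly $G+CR\Delta RB$. Thus $\phi_2(E)=\|CR\Delta RB\|^2_{\mathcal H^2}$.

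Sum over $\Delta=u_iu_j'$, where the $u_i$ form an orthonormal basis of the range of $\Pi$. This gives
$$\int_{-\infty}^\infty g(\omega)^2d\omega\le cN^4\epsilon^{1/3},\qquad g(\omega)=\|CR\Pi\|_F\,\|\Pi RB\|_F.$$
Both factors of $g$ are bounded by one and are $1$-Lipschitz in $\omega$. Hence the integral is at least $(\sup g)^3/3$, and $\sup\sqrt g\le cN^{2/3}\epsilon^{1/18}$.

Galerkin orthogonality gives $G-G_V=CR\Pi(\mathrm i\omega I-A)(x-x_V)$. By (5), its norm is at most $(|\omega|+\kappa)(1+\kappa)g$. Finally, $\sqrt g\le\|R\|_2$ and $\mathrm i\omega R=I+AR$ imply $(|\omega|+\kappa)\sqrt g\le1+2\kappa$. The result follows. □

## 4. Lower bounds for the Lyapunov equation.

The bounds of §3 contain a factor $N$. We therefore need Lyapunov equations that are hard to solve and whose order is controlled by the tolerance. We construct equations whose solutions contain many unrelated solves with one matrix.

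### 4.1. Several right-hand sides.

LEMMA 4.1. *There is an absolute constant $c_0>0$ with the following property. Let $0<\eta\le6$, $0<\delta\le c_0\eta^4$ and $N_0=\lceil n^2\delta^{-4}\rceil$. Let $Y$ consist of the first $n$ columns of $I_{N_0}$. Suppose that, for every symmetric $W$ of order $N_0$ with $\|W\|_2\le3$, an algorithm uses at most $q$ products with $W$ and returns, with probability at least $2/3$, a matrix $X$ satisfying*
$$\|(W^2+\eta^2I)X-Y\|_2\le\delta.\tag{11}$$
*Then $q\ge n\log(1/\delta)/(2\eta)$.*

*Proof.* Suppose not. Append $2n$ products, with the columns of $X$ and then of $WX$, and pad the run to $m=q+2n$ products. For small $c_0$ we have $\log(1/\delta)\ge24$, so
$$m<n\log(1/\delta)/\eta.\tag{12}$$
Put $\zeta=\eta\delta\le1$. Since $\log^2(1/\delta)\le1/\delta$, the choice $c_0\le1/150$ gives $N_0\ge150m^2/\zeta^2$.

Take $W=\sqrt{2/N_0}\,Z$, with $Z$ standard Gaussian in the symmetric matrices. Then $\Pr(\|W\|_2>3)\le2e^{-N_0/4}<0.1$ [7, Theorem II.11]. When $\|W\|_2>3$, the original algorithm is simply stopped after $q$ products.

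Let $V=[v_1\cdots v_m]$ contain the orthonormal vectors multiplied. Put $u_j=\Pi_{j-1}Wv_j$ and $U=[u_1\cdots u_m]$. For $i<j$, symmetry gives $v_i'Wv_j=u_i'v_j$. Thus
$$WV=U+VT,\tag{13}$$
where $T$ is the strictly upper triangular part of $U'V$.

By Lemma 2.4, given the past, $u_j$ is centred Gaussian with covariance $(\Pi_{j-1}+v_jv_j')/N_0$. Its inner product with a vector $w$ determined by the past has conditional second moment at most $2\|w\|^2/N_0$. This applies to $u_i$ for $i<j$, to $v_i$ for $i\le j$, and to the columns of $Y$. Moreover,
$$\mathbb E\|u_j\|^2\le2,\qquad\mathbb E(\|u_j\|^2-1)^2\le4/N_0+m^2/N_0^2\le5/N_0.$$
The three matrices $U'U-I$, $U'V-T$ and $U'Y$ therefore have at most $3m^2$ entries in all, each with second moment at most $5/N_0$. By Markov's inequality, all three have norm at most $\zeta$ with probability at least $0.9$. Fix an outcome for which this holds, $\|W\|_2\le3$, and (11) holds.

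The appended products allow us to write $(W+\mathrm i\eta I)X=VK$. Then $R=(W-\mathrm i\eta I)VK-Y$ has norm at most $\delta\le1/2$. Hence all $n$ singular values of $K$ lie in $[1/18,2/\eta]$. By (13),
$$U'R=\bigl(U'U+U'V(T-\mathrm i\eta I)\bigr)K-U'Y.$$
Also $\|T\|_2\le1+2\zeta$, so $T_0=T/(1+2\zeta)$ is a nilpotent contraction within $2\zeta$ of $T$. It follows that
$$\|(I-\mathrm i\eta T_0+T_0^2)K\|_2\le c(\delta+\zeta/\eta)\le c\delta.\tag{14}$$

Define $\lambda\in(0,1)$ by $\lambda^{-1}-\lambda=\eta$, and put $z=-\mathrm i\lambda$. Then $1-\lambda\ge\eta/8$, $\log(1/\lambda)\le\eta/2$, and
$$I-\mathrm i\eta T_0+T_0^2=(I-zT_0)(I-z^{-1}T_0).$$
The Möbius transform $\Phi=(T_0-zI)(I-\bar zT_0)^{-1}$ is a contraction. Since $T_0$ is nilpotent, $|\det\Phi|=\lambda^m$.

The matrix $K_1=(I-\bar zT_0)(I-zT_0)K$ has smallest singular value at least $(\eta/8)^2/18$, while (14) gives $\|\Phi K_1\|_2\le c\delta$. So $\Phi$ has $n$ singular values at most $c\delta/\eta^2$, which is at most $\sqrt\delta$ for small $c_0$. Therefore $\lambda^m\le\delta^{n/2}$. This gives $m\eta\ge n\log(1/\delta)$, contradicting (12). □

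### 4.2. The hard equations.

THEOREM 4.2. *There is an absolute constant $c_1$ with the following property. Let $2\le\chi\le\kappa$ and $\epsilon\le(p\kappa)^{-c_1}$. Any algorithm that solves Problem* 2.1(a) *for all admissible data of order $N\le1/\epsilon$ has cost at least $c\mathcal N_{\rm I}$ in Model* I *and at least $c\mathcal N_{\rm II}$ in Model* II*. In Model* I *this holds even if $M$ is required to be diagonal.*

*Proof.* Let $q$ be the cost. Steps 1–4 concern Model I. The idea is to build a block $F$ for which solves with $F+\sigma I$ reduce to almost the same linear system over a long range of shifts.

Fix a large absolute integer $k_0$. Choose $\chi_0$, $s$ and an integer $k$ such that
$$2\le\chi_0\le\chi,\qquad k_0\log\chi_0\le k\le L/10,\qquad s\ge4,\qquad3600\chi_0k^2s\le\kappa.\tag{15}$$
Put $\eta^2=54/\chi_0$, $\tau=3600k^2s$ and $\delta=e^{-k}$. We take $k_0$ large enough that (15) implies $k\ge12$ and $\delta\le c_0\eta^4$. Put also
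$$\ell=\lfloor L/100\rfloor,\qquad\nu=\lceil\ell\log(s/2)\rceil,\qquad n=p\nu.$$
Let $W$, $Y$ and $N_0$ be as in Lemma 4.1.

*Step* 1: *the block $F$.* Let $T_k$ be the Chebyshev polynomial, and expand
$$r(\sigma)=\frac1{T_k(1+2s/\sigma)}=1+\sum_{i=1}^k\frac{w_i}{a_i+\sigma}.$$
With $\theta_i=(2i-1)\pi/(4k)$, direct calculation gives
$$a_i=\frac s{\sin^2\theta_i},\qquad|w_i|=\frac{s\cos\theta_i}{k\sin^3\theta_i}.$$
Since $\sin\theta_i\ge(2i-1)/(2k)$ and $T_k(3)\ge3^k$,
$$s\le a_i\le4k^2s,\qquad\sum_i|w_i|\le9k^2s=\frac\tau{400},\qquad0<r(\sigma)\le3^{-k}\quad(0<\sigma\le s).\tag{16}$$

Put $\gamma_i=(|w_i|/a_i)^{1/2}$. Let $\Omega_i=I$ if $w_i>0$ and $\Omega_i=W/\eta$ if $w_i<0$. Define the symmetric matrix $F$, acting on $x=(x_0,\dots,x_k)$ with $x_i\in\mathcal R^{N_0}$, by
$$x'Fx=\tau x_0'(I+W^2/\eta^2)x_0+\sum_{i=1}^ka_i\|x_i-\gamma_i\Omega_ix_0\|^2.$$
A product with $F$ needs two products with $W$. The first forms $Wx_0$. The second is applied to the sum of all terms in block row zero that carry a leading factor $W$.

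Let $h(\sigma)=\sum_{w_i<0}|w_i|/(a_i+\sigma)$. Eliminating $x_1,\dots,x_k$ from $F+\sigma I$ leaves the Schur complement
$$\tau\Bigl(I+\frac{W^2}{\eta^2}\Bigr)+\sigma\Bigl(I+\sum_i\frac{|w_i|\Omega_i^2}{a_i+\sigma}\Bigr)=\frac{\tau+\sigma h(\sigma)}{\eta^2}\Bigl(W^2+\eta^2\bigl(1+\psi(\sigma)\bigr)I\Bigr),\tag{17}$$
where $\psi(\sigma)=\sigma r(\sigma)/(\tau+\sigma h(\sigma))$. By (16), $0<\psi(\sigma)\le3^{-k}$ for $0<\sigma\le s$.

*Step* 2: *the data.* Let $d_j=2e^{(j-1)/\ell}\in[2,s]$ for $1\le j\le\nu$, and let $\Gamma$ be their Cauchy matrix. Put
$$D=\operatorname{diag}(d_j)\otimes I_p,\qquad\Gamma_0=n^{-1}\Gamma\otimes I_p.$$
Lemma 2.2(a) gives $\|\Gamma_0^{-1}\|_2\lesssim\epsilon^{-1/10}$. Let $\tilde Y$ have $Y$ in block zero and zeros in the other $k$ blocks. Define
$$K=-\sqrt\epsilon\,\tilde Y\Gamma_0^{-1},\qquad S=\begin{bmatrix}D&K'\\K&F\end{bmatrix},\qquad B=\frac1{\sqrt n}\begin{bmatrix}\mathbf 1_\nu\otimes I_p\\0\end{bmatrix},$$
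$$M=0.8\operatorname{diag}(D,\tau I,a_1I,\dots,a_kI).$$
Neither $B$ nor $M$ depends on $W$. The order is $n+(k+1)N_0\lesssim\epsilon^{-2/5}$, and so is at most $1/\epsilon$.

To check admissibility, put $S_0=\operatorname{diag}(D,\tau(I+W^2/\eta^2),a_1I,\dots,a_kI)\succeq2I$. By (16),
$$\sum_ia_i\gamma_i^2\|\Omega_ix_0\|^2\le\frac\tau{400}\,x_0'(I+W^2/\eta^2)x_0.$$
By the triangle inequality, $F$ lies between $0.95^2$ and $1.05^2$ times the corresponding block of $S_0$. Since $\|K\|_2\lesssim\epsilon^{2/5}$, we obtain $0.8S_0\preceq S\preceq1.2S_0$. Hence
$$I\preceq M\preceq S\preceq1.5(1+9/\eta^2)M\preceq\chi_0M\preceq\chi_0\tau I\preceq\kappa I.$$

*Step* 3: *the reduction.* Let $Z$ solve $FZ+ZD=\sqrt\epsilon\,\tilde Y$, so that $\|Z\|_F\le\sqrt{n\epsilon}$. Block multiplication gives
$$\mathcal L\Bigl(\begin{bmatrix}\Gamma_0&Z'\\Z&0\end{bmatrix}\Bigr)-BB'=\begin{bmatrix}K'Z+Z'K&0\\0&KZ'+ZK'\end{bmatrix}.$$
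The right side has Frobenius norm $\lesssim\epsilon^{9/10}$. A successful output $\hat P$ therefore satisfies $\|\hat P_{21}-Z\|_F\lesssim\epsilon^{9/10}$.

Take block zero of $Z$, and multiply each column belonging to $d_j$ by the known scalar $(\tau+d_jh(d_j))/(\eta^2\sqrt\epsilon)$. By (17), the resulting matrix $X$ satisfies
$$(W^2+\eta^2I)X+\eta^2X\Psi=Y,\qquad\Psi=\psi(D),\qquad\|\Psi\|_2\le3^{-k}.$$
It follows that $\eta^2\|X\|_2\le(1-3^{-k})^{-1}\le3/2$. Applying the same operations to $\hat P_{21}$ gives a matrix $\hat X$ with $\|\hat X-X\|_F\lesssim\epsilon^{2/5}$. Since $12\le k\le L/10$,
$$\|(W^2+\eta^2I)\hat X-Y\|_2\le\tfrac32\,3^{-k}+\epsilon^{1/3}\le e^{-k}=\delta.$$
We have achieved (11) with $2q$ products with $W$. Lemma 4.1 gives $2q\ge nk/(2\eta)$, that is,
$$q\ge c\,p\sqrt{\chi_0}\,kL\log s.\tag{18}$$

*Step* 4: *the parameters.* Put $k_1=\lfloor L/10\rfloor$. For large $c_1$ we have $k_1\ge k_0\max(1,\log\kappa)$. There are four cases.

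1. If $\kappa\ge14400\chi k_1^2$, take $\chi_0=\chi$, $k=k_1$ and $s=\kappa/(3600\chi k_1^2)$. Then $1+\mu/L\le1+6\sqrt s\le s^2$, so (18) gives $q\ge c\mathcal N_{\rm I}$.

2. If $28800k_1^2\le\kappa<14400\chi k_1^2$, take $k=k_1$, $s=4$ and $\chi_0=\kappa/(14400k_1^2)$.

3. If $28800k_0^2\le\kappa<28800k_1^2$, take $\chi_0=2$, $s=4$ and $k=\lfloor\sqrt{\kappa/28800}\rfloor$.

4. If $\kappa<28800k_0^2$, use Lemma 4.1 directly with $n=p$, $\eta^2=18$ and $\delta=\epsilon^{1/5}$. Take $S=\operatorname{diag}(I_p,I+W^2/9)$, $M=I$ and $B=(2p)^{-1/2}[I_p\ \ Y']'$. The order is at most $1/\epsilon$, and $P_{21}=\frac9{2p}(W^2+18I)^{-1}Y$. Hence $q\ge cpL$.

In cases 2–4 we obtain $q\ge cp\sqrt\kappa L\ge c\mathcal N_{\rm I}$, because $\log(1+x)\le x$. This proves the assertion for Model I.

*Step* 5: *Model* II. The bound $c\mathcal N_{\rm I}$ still holds, so it remains to prove $q\ge cp(\kappa\chi)^{1/4}L$. For $\kappa<82$ this follows from $\mathcal N_{\rm I}\ge cpL$. Otherwise define $t\ge2/3$ and $d\in[1,\kappa]$ by
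$$(1+3t)^4=(\kappa-1)(\chi-1),\qquad d^2=(\kappa-1)/(\chi-1).$$
Take $W$ and $Y$ from Lemma 4.1 with $n=p$ and $\delta=\epsilon^{1/5}$. Put
$$J=\begin{bmatrix}I&tW\\0&I\end{bmatrix},\qquad M=\operatorname{diag}(dI_p,\,dJ'J),\qquad S=\operatorname{diag}(dI_p,\,I+dJ'J),$$
and $B=(2p)^{-1/2}[I_p\ \ 0\ \ Y']'$.

Both $J$ and $J^{-1}$ have norm at most $1+3t$. Thus the spectrum of $dJ'J$ lies in $[1/(\chi-1),\kappa-1]$, and the data are admissible. Their order is at most $1/\epsilon$. A product with $S$ or with $M^{-1}$ costs two products with $W$.

The block of $P$ below its leading $p\times p$ block is $(2pd)^{-1}(J'J+\omega I)^{-1}[0\ \ Y']'$, where $\omega=1+1/d\in(1,2]$. By block elimination, its lower half equals
$$\frac{1+\omega}{2pd\omega t^2}(W^2+\eta^2I)^{-1}Y,\qquad\eta=\frac{1+\omega}{t\sqrt\omega}\in\Bigl[\frac2t,\frac3t\Bigr].$$
Rescaling the corresponding part of $\hat P$ gives (11). Also $\eta\le6$, and $\delta\le c_0\eta^4$ for large $c_1$. Lemma 4.1 yields $q\ge cptL\ge cp(\kappa\chi)^{1/4}L$. □

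## 5. Preconditioned solvers.

We now attain these bounds. Shifted solves remove the lower part of the spectrum, and the GMRES method of [10] deals with the rest.

### 5.1. Several shifts with one preconditioner.

Ordinary preconditioning destroys the shift invariance of Krylov spaces; see [1], [11] for remedies with special preconditioners. In Model II we need to treat several shifts together using only $M^{-1}$. We join $M$ to the shifted matrices by a positive real matrix function and expand its inverse in a power series. Series expansions of parameterised systems also underlie infinite GMRES [6]. Here the parameterisation is designed to guarantee a convergence rate.

THEOREM 5.1. *Suppose that* (2) *holds and that $\sigma_1,\dots,\sigma_\nu\in[1,s]$ satisfy $\sum_j\sigma_j^{-1/2}\le1$. For $0<\delta\le1/2$, all the matrices $(S+\sigma_jI)^{-1}B$ can be computed in Model* II*, to Frobenius error $\delta$, at total cost $O(p\sqrt{\chi s}\log(\chi s/\delta))$.*

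*Proof.* Put $\xi_0=(200\chi)^{-1/2}$ and $\xi_j=2\sqrt{\sigma_j}-1$ for $j\ge1$. Then $\sum_{j\ge1}1/\xi_j\le1$. Define $H(\xi)=\alpha(\xi)M+\beta(\xi)S+\gamma(\xi)I$, where
$$\alpha(\xi)=\frac{1+6\xi}{\xi(1+\xi)^2}\prod_{j=1}^\nu\frac{\xi_j-\xi}{\xi_j+\xi},\qquad\beta(\xi)=\frac{160(\xi^2-\xi_0^2)}{\xi(1+\xi)^2},\qquad\gamma(\xi)=\frac{40(\xi^2-\xi_0^2)}\xi.$$
By construction,
$$H(\xi_0)=\alpha(\xi_0)M,\qquad H(\xi_j)=\beta(\xi_j)(S+\sigma_jI)\quad(j\ge1).\tag{19}$$
Here $\alpha(\xi_0)\ge(1-2\xi_0)/\xi_0\ge1$ and $0<\beta(\xi_j)\le40$.

We claim that the Hermitian part of $H(\xi)$ is positive definite for $\operatorname{Re}\xi>0$. First let $\xi=\mathrm i\omega$; by conjugation we may take $\omega>0$. Then $\operatorname{Re}\gamma=0$, $\operatorname{Re}\beta\ge320\omega^2/(1+\omega^2)^2$, and
$$\operatorname{Re}\alpha=|\alpha|\sin\vartheta,\qquad\vartheta=\arctan6\omega-2\arctan\omega-2\sum_{j\ge1}\arctan(\omega/\xi_j).$$
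For $\omega\le1/6$ we have $0\le(3\pi/2-4)\omega\le\vartheta\le\pi/4$, so $\operatorname{Re}\alpha\ge0$. For $\omega\ge1/6$,
$$|\alpha|\le\frac{\sqrt{72}}{1+\omega^2}<\frac{320/37}{1+\omega^2}\le\operatorname{Re}\beta.$$
Since $0\prec M\preceq S$, the Hermitian part of $H(\mathrm i\omega)$ is positive semidefinite in both cases.

The residue of $H$ at zero is
$$H_0=M-160\xi_0^2S-40\xi_0^2I\succeq(1/\chi-200\xi_0^2)S=0.$$
The function $H(\xi)-H_0/\xi-40\xi I$ is analytic in the closed right half plane and vanishes at infinity. On the imaginary axis it has the same Hermitian part as $H$. By the minimum principle, applied to its quadratic forms, its Hermitian part is positive semidefinite throughout the half plane. Adding back the two terms proves the claim.

We may therefore expand
$$H\Bigl(\xi_0\frac{1+z}{1-z}\Bigr)^{-1}=\sum_{i\ge0}K_iz^i\qquad(|z|<1),$$
with real symmetric $K_i$. This function also has positive definite Hermitian part. Carathéodory's coefficient inequality gives $|u'K_iu|\le2u'K_0u$ for real $u$. By (19), $\|K_0\|_2\le\chi$, and so $\|K_i\|_2\le2\chi$.

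Put $z_j=(\xi_j-\xi_0)/(\xi_j+\xi_0)$, so that $1-z_j\ge(200\chi s)^{-1/2}$. Then (19) gives
$$\Bigl\|(S+\sigma_jI)^{-1}B-\beta(\xi_j)\sum_{i<m}z_j^iK_iB\Bigr\|_F\le80\chi\sqrt{200\chi s}\,\exp\Bigl(-\frac m{\sqrt{200\chi s}}\Bigr).$$

It remains to compute $U_i=K_iB$. Let $\alpha_i,\beta_i,\gamma_i$ be the Taylor coefficients of $\alpha,\beta,\gamma$ in the variable $z$. Since $\beta_0=\gamma_0=0$,
$$\alpha_0MU_0=B,\qquad\alpha_0MU_i=-\sum_{l=1}^i\bigl(\alpha_lMU_{i-l}+\beta_lSU_{i-l}+\gamma_lU_{i-l}\bigr).\tag{20}$$
The right side supplies $MU_i$ directly. Each step therefore needs one block solve with $M$ and one block product with $S$. □

### 5.2. The Lyapunov solver.

The complete method is as follows.

**Preconditioned GMRES–Lyapunov solver.**

- If $\mu\le L$, set $s=1$, $\hat P_1=0$ and $\hat B_1=B$, and go to the GMRES step.
- Otherwise set $s=(\mu/L)^2$ in Model I and $s=\min\{(\mu/L)^2,\mu\}$ in Model II.
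- Form the grid for $[1,s]$ with $\ell=\lceil L/\log2\rceil$. Put $\Lambda=\sum_{i,j}|(\Gamma^{-1})_{ij}|$ and $\delta=\epsilon/(20\kappa\Lambda)$.
- Compute each $X_j=(S+\sigma_jI)^{-1}B$ to Frobenius error $\delta$.
  1. In Model I, use conjugate gradients preconditioned by $M+\sigma_jI$.
  2. In Model II, split the $\ell$ nodes in each interval $[e^i,e^{i+1})$ into as few batches as possible of at most $\lfloor e^{i/2}\rfloor$ nodes. Apply (20) to each batch.
- Form $\hat P_1$ and $\hat B_1$ from (4), using the computed $X_j$.
- GMRES step: apply $m=\lceil\sqrt{\kappa/s}\,\log(2/\epsilon)\rceil$ block steps of the GMRES method of [10] to $\mathcal L(P_2)=\hat B_1\hat B_1'$. Call the result $\hat P_2$, and return $\hat P=\hat P_1+\hat P_2$.

The GMRES step minimises the Frobenius norm of the residual over symmetric matrices with range in $\operatorname{span}[\hat B_1\ S\hat B_1\cdots S^{m-1}\hat B_1]$.

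THEOREM 5.2. *Let $3\le\chi\le\kappa$ and $\epsilon\le1/\kappa$. For admissible data, the solver returns a symmetric $\hat P$ with $\|\hat P-P\|_F\le\epsilon$. Its cost is $O(\mathcal N_{\rm I})$ in Model* I *and $O(\mathcal N_{\rm II})$ in Model* II.

*Proof.* Let $f$ be the Chebyshev polynomial of degree $m$ for $[s,2\kappa]$, normalised by $f(0)=1$. Then $|f|\le1$ on $[0,2\kappa]$ and $|f|\le\epsilon$ on $[s,2\kappa]$. The matrix $f(\mathcal L)(\hat B_1\hat B_1')$ is the residual of a competitor in the GMRES step.

In an eigenbasis of $S$, the matrix $f(\mathcal L)(B_1B_1')$ is obtained by multiplying the entries of $BB'$ by $f(x+y)\rho(x)\rho(y)$, with $x,y\in[1,\kappa]$. Here $\rho=1$ if the shifted solves were skipped. If $x\ge s$, the first factor has modulus at most $\epsilon$. If $x<s$, the second does. Hence $\|f(\mathcal L)(B_1B_1')\|_F\le\epsilon$.

The errors in the $X_j$ change each of $P_1$ and $B_1B_1'$ by at most $3\Lambda\delta$. By Lemma 2.2(b),
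$$\|BB'-\mathcal L(\hat P)\|_F\le\epsilon+(6+6\kappa)\Lambda\delta\le2\epsilon.$$
This proves the error bound.

The GMRES step costs $O(p\sqrt{\kappa/s}\,L)$. For $\mu\le L$ this is the whole cost, and it is $O(\mathcal N_{\rm I})$.

Let $\mu>L$. Lemma 2.2(a) gives $\log(1/\delta)=O(L)$. In Model I there are $O(L(1+\log s))$ shifts, each costing $O(p\sqrt\chi L)$. The GMRES step costs $O(p\sqrt\chi L^2)$. The total is $O(\mathcal N_{\rm I})$.

In Model II the $i$th interval has at most $1+2\ell e^{-i/2}$ batches. By Theorem 5.1, each costs $O(p\sqrt\chi\,e^{i/2}L)$. Including the GMRES step, the total is
$$O\Bigl(p\sqrt\chi\,L\bigl(\sqrt s+L(1+\log s)+\mu/\sqrt s\,\bigr)\Bigr).$$
If $\mu\le L^2$, then $\sqrt s=\mu/L\le L$, and this is $O(\mathcal N_{\rm I})$. If $\mu>L^2$, then $s=\mu$, $\sqrt{\chi\mu}=(\kappa\chi)^{1/4}$ and $\log s\le2\log(\mu/L)$. The total is then $O(\mathcal N_{\rm II})$. □

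## 6. Extensions to the other tasks.

Theorems 4.2 and 5.2 prove Theorem 2.1 for task (a). This section completes the proof. Replacing $\epsilon$ by a fixed positive power of itself, or $(\kappa,\chi)$ by $(2\kappa/3,2\chi/3)$, changes the quantities (3) only by constant factors.

### 6.1. Upper bounds.

Tasks (c) and (d) are solved by $\operatorname{tr}(B'\hat PB)$ and $\lambda_{\max}(\hat P)$.

For (b) and (e), compute $\hat P$ with tolerance $\epsilon^6$. Let $V$ contain its eigenvectors with eigenvalues above $2\epsilon^6$. Then $\|\Pi P\Pi\|_2\le3\epsilon^6$. By Weyl's inequality and Lemma 2.2(c), $V$ has $O(pL\log\kappa)$ columns. Forming $SV$ is within the stated cost, because
$$\mathcal N_{\rm I}\ge cpL\min(\sqrt\kappa,L)\ge cpL\log\kappa.$$

Let $w$ be a complex unit vector in the range of $\Pi$, and let $\operatorname{Re}z\ge0$. Splitting the integral at $3L$ and using the Cauchy–Schwarz inequality gives
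$$\|w^*x(z)\|_2\le\int_0^\infty\|w^*e^{-St}B\|_2\,dt\le(3L\,w^*Pw)^{1/2}+e^{-3L}\lesssim\epsilon^3.$$
By (5), $e_0:=\sup_{\operatorname{Re}z\ge0}\|x(z)-x_V(z)\|_2\lesssim\epsilon^3$. Hence $G_V$ solves (b).

For (e), use
$$S^{-1/2}B=\frac1\pi\int_0^\infty\sigma^{-1/2}x(\sigma)\,d\sigma\tag{21}$$
and the same formula for $V(V'SV)^{-1/2}V'B$ with $x_V$ in place of $x$. Since $\|x(\sigma)-x_V(\sigma)\|_2\le\min(e_0,2/\sigma)$, the Frobenius error is at most $c\sqrt{pe_0}\le\epsilon$.

### 6.2. Lower bounds.

Put $\epsilon_1=\epsilon^{1/200}$. Consider data $(S_1,M,B)$ admissible for $(2\kappa/3,2\chi/3)$, of order $N\le1/\epsilon_1$, and put $S=\frac54S_1$. For symmetric $E$ with $\|E\|_2\le1/4$, we have $S_1\preceq S-E\preceq\frac32S_1$. So $(S-E,M,B)$ is admissible for $(\kappa,\chi)$. The preconditioner does not depend on $E$, and §3 therefore applies in either model.

We show that an algorithm for (c) or (e) yields, with probability at least $3/5$, a subspace satisfying
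$$\|\Pi P\|_F\lesssim\epsilon^{1/100},\tag{22}$$
where $P$ is the Gramian for $S$. The sum of the subspaces from two independent runs then satisfies (22) with probability at least $21/25$. By (6), Galerkin projection gives the Gramian $\frac54P$ for $S_1$ to within $\epsilon_1$, at no further cost. Theorem 4.2 with tolerance $\epsilon_1$ then supplies the required lower bounds.

*The $\mathcal H^2$ norm.* Here (22) follows at once from (10).

*The inverse square root.* An algorithm for (e) gives $\phi(E)=\operatorname{tr}(B'(S-E)^{-1/2}B)$ to within $\epsilon$. Expanding the resolvent in (21) shows that $|\phi_k(E)|\le\|E\|_2^k$. Lemma 3.1 with $d=1$ gives
$$\phi_1(\Pi)=\frac1\pi\int_0^\infty\sigma^{-1/2}g(\sigma)^2d\sigma\le cN^{3/2}\epsilon^{1/2},\qquad g(\sigma)=\|\Pi x(\sigma)\|_F.$$
The function $g$ is bounded by one and is $1$-Lipschitz. Integrating over $[\sigma,\sigma+g(\sigma)]$ shows that $g(\sigma)\lesssim N^{1/2}\epsilon^{1/6}$ for $\sigma\in[1,8\kappa]$. Now apply Lemma 2.2 on the grid for $[1,\kappa]$ with $\ell=\lfloor L/100\rfloor$. We obtain
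$$\|\Pi P\|_F\le4^{-\ell}+\nu^2\|\Gamma^{-1}\|_2\max_jg(\sigma_j)\lesssim\epsilon^{1/100}+N^{1/2}\epsilon^{1/15},$$
which proves (22).

The two remaining tasks are at least as hard as (c), as we now show.

*The reduced model.* Suppose that $\|G-\hat G\|_\infty\le\epsilon$. Integrate $\|\hat G(\mathrm i\omega)\|_F^2/(2\pi)$ over $|\omega|\le\epsilon^{-1/2}$. Since $\|G(\mathrm i\omega)\|_F\le\min(1,1/|\omega|)$, the result differs from $\|G\|_{\mathcal H^2}^2$ by at most $c\sqrt{p\epsilon}\le\epsilon^{1/4}$. Thus an algorithm for (b) solves (c) with tolerance $\epsilon^{1/4}$.

*The largest Hankel singular value.* Let $(S,M,b)$ be any admissible data with $p=1$, and put $t=\epsilon^{1/6}$. For $a=1,2$, consider the data
$$\operatorname{diag}(a,S),\qquad\operatorname{diag}(a,M),\qquad\begin{bmatrix}1\\t(S+aI)b\end{bmatrix}.$$
They become admissible when the input vector is halved, which only divides the Gramian by four. Before halving, the Gramian is
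$$\begin{bmatrix}1/(2a)&tb'\\tb&t^2P^{(a)}\end{bmatrix},\qquad P^{(a)}=(S+aI)P(S+aI)=SPS+a\,bb'+a^2P.$$
Here $t^2\|P^{(a)}\|_2\le2t^2\kappa^2\le1/8$. The largest eigenvalue $\lambda$ lies in $[1/4,1]$ and satisfies
$$\lambda-\frac1{2a}=t^2b'(\lambda I-t^2P^{(a)})^{-1}b.$$
Expanding the inverse gives
$$\lambda^2\Bigl(\lambda-\frac1{2a}\Bigr)-t^2\lambda\|b\|^2=t^4\,b'P^{(a)}b+O(t^6\kappa^4).$$
An estimate of $\lambda$ to within $4\epsilon$ therefore determines $b'P^{(a)}b$ to within $O(\kappa^4\epsilon^{1/3})$. Finally,
$$b'P^{(2)}b-b'P^{(1)}b=\|b\|^4+3\,b'Pb.$$
Take the median of a fixed number of runs for each $a$, so that both estimates are accurate with probability at least $2/3$. Together with the one product $Sb$, these runs solve (c) with tolerance $\epsilon^{1/4}$.

Choosing $c_*$ large enough for all these reductions completes the proof of Theorem 2.1. □

## 7. Conclusions.

For symmetric systems at high accuracy, the preconditioning question of [10] has an answer that is sharp up to constant factors. In the worst case, a preconditioner improves the order of the cost only when $\kappa/\chi$ is large compared with $\log^2(1/\epsilon)$. The possible improvement is given by (3) and is attained by shifted solves followed by one GMRES–Lyapunov solve. Asking only for a reduced model, or for the $\mathcal H^2$ norm, does not lower the order of the cost.

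The lower bounds apply to every class of problems that contains the symmetric ones. The upper bounds are proved only for symmetric systems. They count products and solves in exact arithmetic, and we have not examined rounding errors or carried out numerical experiments. The constants, especially $c_*$, are large and have not been optimised.

The following questions remain open.

- Is the $\mathcal H^2$ norm cheaper than the Gramian at low accuracy?
- What replaces (3) for nonsymmetric sectorial matrices?
- What is the cost of the largest Hankel singular value when $p>1$?
- Is there a version of (20) that needs no prior knowledge of $\chi$?
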